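# Learning Nash Equilibria in Rank-1 Games from Payoffs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 games, the bimatrix games with $A+B=ab^\top$, are among the few classes beyond zero-sum and potential games in which Nash equilibria are known to be learnable. Patris & Panageas (2024) reach an $\epsilon$-approximate equilibrium in $\tilde O(\epsilon^{-2})$ rounds, with players who are given $a$ and $b$.

We lower the number of rounds and remove this knowledge: the players learn about the game only through their payoff vectors. We give a decentralized procedure that takes $O(\epsilon^{-3/2}\log nm)$ rounds in an $n\times m$ game. With unrestricted communication and computation between rounds, $O(\epsilon^{-7/6}\log^{4/3}nm)$ rounds suffice. We also prove that every deterministic procedure needs $\tilde\Omega(\epsilon^{-7/6})$ rounds. The optimal deterministic exponent is therefore $7/6$, and rank-1 games are strictly harder to learn than zero-sum games.

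## 1 Introduction

In a standard model of learning in games, two players repeatedly choose mixed strategies in an unknown game, and each observes the expected payoff of each of their own actions (Daskalakis et al., 2011). Zero-sum games are well understood in this model. Mirror prox and optimistic mirror descent find an $\epsilon$-approximate Nash equilibrium (NE) in $\tilde O(1/\epsilon)$ rounds (Nemirovski, 2004; Rakhlin & Sridharan, 2013). The optimal deterministic bound is $\tilde\Theta(\epsilon^{-2/3})$ (Karmarkar et al., 2026; Kornowski & Shamir, 2026). This leads to the following question.

*How many rounds of payoff feedback are needed to learn an NE of a game that is one rank away from zero-sum?*

Kannan & Theobald (2010) proposed classifying games by the rank of $A+B$. Adsul et al. (2021) solve explicitly given rank-1 games in polynomial time by bisection over a family of zero-sum games. Patris & Panageas (2024, Theorem 3.7) turned this bisection into a learning procedure with $O(\epsilon^{-2}\log(nm)\log(1/\epsilon))$ rounds. Their updates use $a$ and $b$, which payoff feedback does not reveal (Example 3.1). We know of no earlier bound that is polylogarithmic in $nm$ and does without these vectors.

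**Our contributions and technical overview.** We answer the question for deterministic procedures, up to logarithmic factors.

| Given in advance | Rounds | Reference |
|---|---|---|
| $a,b$ | $\tilde O(\epsilon^{-2})$ | Patris & Panageas (2024) |
| $a,b$ | $\tilde\Theta(\epsilon^{-2/3})$ | zero-sum results and Proposition 2.3 |
| nothing | $O(\epsilon^{-3/2}\log nm)$, decentralized | **Theorem 3.8(a)** |
| nothing | $\tilde\Theta(\epsilon^{-7/6})$ | **Theorem 3.8(b, c)** |

The second row is a routine consequence of known results, included for comparison. It shows that not knowing $a$ and $b$ costs a factor $\tilde\Theta(\epsilon^{-1/2})$. In particular, the $\tilde O(1/T)$ convergence rate of zero-sum games is impossible for deterministic dynamics in unknown rank-1 games.

Our algorithms extract one scalar signal from the observed payoffs and keep a separate learner for each of $O(\epsilon^{-1/2})$ signal values. A fixed point selects the learners that play. This device comes from deterministic calibration and swap regret (Kakade & Foster, 2008; Blum & Mansour, 2007; see also Fishelson et al., 2025).

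To accelerate, we adopt a principle of Karmarkar et al. (2025; 2026): each query either validates a long step or improves a model of the payoff matrix in a weighted Frobenius norm. We keep the weights stable by penalizing coordinates that exceed a stored envelope. This penalty was inspired by the negative regret terms of Agarwal et al. (2017).

Our lower bound uses chains of hidden directions, as Kornowski & Shamir (2026) do for zero-sum games. The new ingredient is a rank-1 counter that forces a procedure to traverse $\Theta(\epsilon^{-1/2})$ such chains one after another.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** Throughout, $A,B\in[-1,1]^{n\times m}$, $0<\epsilon\le1$ and $L=\log(4nm)$. Tildes hide factors polylogarithmic in $nm/\epsilon$. Strategy profiles form the set $\mathcal Z=\Delta_n\times\Delta_m$.

For $v=(v_x,v_y)\in\mathbb R^{n+m}$ and $\mu\ge0$, let $\|v\|=\max\{\|v_x\|_1,\|v_y\|_1\}$ and $\|v\|_\mu^2=\sum_j\mu_jv_j^2$. Products, quotients and functions of vectors are entrywise, and $t_\pm=\max\{\pm t,0\}$. The map $\Pi$ rescales each of the two blocks of a positive vector to sum to one. The divergence $\mathrm{KL}$ is summed over both blocks.

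**Normal-form games.** Put
$$M=\begin{pmatrix}0&A\\B^\top&0\end{pmatrix},\qquad Q(v)=\langle v,Mv\rangle=v_x^\top(A+B)v_y .$$
Note that $\|Mv\|_\infty\le\|v\|$.

**Definition 2.1.** A profile $z$ is an $\epsilon$-NE if neither player gains more than $\epsilon$ by deviating. The sum of the two best gains is $\mathrm{Gap}(z)=\max_{u\in\mathcal Z}\langle Mz,u-z\rangle$.

**Definition 2.2 (Payoff feedback).** The players initially know only $n,m,\epsilon$. In a *round* they play some $(x,y)\in\mathcal Z$, the row player observes $Ay$, and the column player observes $B^\top x$. They may communicate between rounds. Arithmetic is exact.

To *query* $v\in\mathbb R^{n+m}$ means to obtain $Mv$. This takes at most two rounds, by playing the normalized positive and negative parts of each block.

### 2.2 Rank-1 Games

We call a game rank-1 if $A+B=ab^\top$ for some vectors $a,b$, so zero-sum games are included. Adsul et al. (2021) relate it to the zero-sum games $A-\lambda\mathbb 1b^\top$. Their bisection, followed by one interpolation, gives the following benchmark.

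**Proposition 2.3.** *If $a$ and $b$ are known, an $\epsilon$-NE can be found by solving $O(\log(2/\epsilon))$ zero-sum games with entries in $[-3,3]$ to duality gap $\epsilon/2$. Each round of these games is simulated by one round of $(A,B)$.*

Karmarkar et al. (2026, Theorem 1.1) solve each such game deterministically in $\tilde O(\epsilon^{-2/3})$ rounds. Our main theorem uses neither of these facts.

### 2.3 Basic Background on Multiplicative Weights

For $u,c\in\mathcal Z$ with $c>0$, let $P_u(c)=-\langle u,\log c\rangle\ge0$. At the uniform profile, $P_u\le L$. The next lemma is the standard one-step analysis of optimistic updates.

**Lemma 2.4.** *Let $z=\Pi(ce^{\hat g})$ and $c^+=\Pi(ce^{g})$. For all $u\in\mathcal Z$,*
$$\langle g,u-z\rangle=P_u(c)-P_u(c^+)-\mathrm{KL}(z\|c)+\psi,$$
*where $\psi\le\|g-\hat g\|_\infty^2$. If $\|g-\hat g\|_\infty\le1$, then also $\psi\le\|g-\hat g\|_z^2$.*

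*Proof.* Let $\Phi(W)=\log\|W_x\|_1+\log\|W_y\|_1$. Then $P_u(c)-P_u(c^+)=\langle u,g\rangle-\Phi(ce^g)$ and $\mathrm{KL}(z\|c)=\langle z,\hat g\rangle-\Phi(ce^{\hat g})$. Hence $\psi=\Phi(ze^{g-\hat g})-\langle z,g-\hat g\rangle$. The first bound is Hoeffding's lemma in each block. The second follows from $e^t\le1+t+t^2$ on $[-1,1]$. ∎

We also use Pinsker's inequality, $\|z_x-c_x\|_1^2+\|z_y-c_y\|_1^2\le2\,\mathrm{KL}(z\|c)$.

## 3 Optimally Learning Nash Equilibria in Rank-1 Games

We first illustrate two obstacles and then assemble the main theorem. Full proofs are in the appendices.

### 3.1 Technical Challenges

One might try to recover $a$ and $b$ and then apply Proposition 2.3. This takes too long.

**Example 3.1.** Answer the first $\min\{n,m\}-2$ rounds of a deterministic procedure with zero vectors. These answers agree with $A=B=ab^\top/2$ for all small $a$ orthogonal to the played $x$'s and all small $b$ orthogonal to the played $y$'s. Neither direction is determined.

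One might instead average a sequence of play with no regret. This need not give an equilibrium.

**Example 3.2.** Let $A=B=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and play the two pure equilibria with frequencies $3/4$ and $1/4$. Neither player has positive regret, but the average profile has gap $1/2$.

### 3.2 Main Results

We proceed in three steps. We construct an observable signal, show that profiles with similar signals can be averaged, and then generate such profiles with low regret.

A *pivot* is a vector $p$ with $\|p\|\le1$ and *value* $\rho=Q(p)>0$. Necessarily $\rho\le2$. Its *signal* is the linear function
$$\sigma(v)=\frac{\langle p,Mv\rangle+\langle v,Mp\rangle}{2\rho}.$$
Once $p$ and $v$ have been queried, the players obtain $\sigma(v)$ by exchanging one number each.

**Lemma 3.3.** *(a) $Q(v)\le\rho\,\sigma(v)^2$ for all $v$.*

*(b) If $|\sigma(v)|>2\|v\|$, then one of $(\pm v_x/\|v\|,p_y)$ and $(p_x,\pm v_y/\|v\|)$ is a pivot of value greater than $2\rho$.*

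Until a pivot is found, we set $p=0$, $\rho=0$ and $\sigma\equiv0$. Define
$$N=\max\{1,\lceil16\sqrt{\rho/\epsilon}\,\rceil\},\qquad h=4/N,\qquad \ell_i=-2+ih,\qquad w_i(\lambda)=\big(1-|\lambda-\ell_i|/h\big)_+$$
for $0\le i\le N$ and $\lambda\in[-2,2]$. Then $\rho h^2\le\epsilon/16$ and $\sum_iw_i(\lambda)=1$. An index with $w_i(\lambda)>0$ is *active*. At most two indices are active, and they are adjacent.

**Definition 3.4.** A *record* is a nonempty finite list of triples $(z^{(t)},\lambda^{(t)},\theta^{(t)})\in\mathcal Z\times[-2,2]\times(0,\infty)$. Put $\omega_i^{(t)}=\theta^{(t)}w_i(\lambda^{(t)})$, $\Theta_i=\sum_t\omega_i^{(t)}$ and $\Theta=\sum_i\Theta_i$. Its *averages* are $\bar z_i=\Theta_i^{-1}\sum_t\omega_i^{(t)}z^{(t)}$, for $\Theta_i>0$. Let
$$\mathrm{Reg}=\sum_i\max_{u\in\mathcal Z}\sum_t\omega_i^{(t)}\langle Mz^{(t)},u-z^{(t)}\rangle,\qquad \mathrm{Cal}=\rho\sum_{i,t}\omega_i^{(t)}\big(\sigma(z^{(t)})-\ell_i\big)^2 .$$
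The record is *good* if $\mathrm{Reg}+\mathrm{Cal}\le\epsilon\Theta/2$.

The next lemma splits the gap of an average into regret and a covariance. A similar splitting for correlated equilibria appears in Anagnostides et al. (2026, Lemma 6.8).

**Lemma 3.5.** *In a good record, either some average has gap at most $\epsilon$, or $\rho=0$ and some recorded profile or average $v$ has $|Q(v)|>\epsilon/4$.*

> **Algorithm 1: Solver for unknown rank-1 games**
> 1. Start with $p=0$.
> 2. Query $p$ and run a fresh *phase* (Algorithm 2 or 3). If a queried $v$ has $|\sigma(v)|>2\|v\|$, interrupt the phase at once, take the pivot of Lemma 3.3(b), and repeat this step.
> 3. When a phase returns a record, output an average with gap at most $\epsilon$ if there is one. Otherwise take $v$ from Lemma 3.5, set $p=(\pm v_x,v_y)$ with $Q(p)>0$, and go to step 2.

> **Algorithm 2: Decentralized phase**
>
> Let $\theta=1/40$. Set $c_0,\dots,c_N$ to the uniform profile and query it. Repeat $\lceil160(N+1)L/\epsilon\rceil$ times, then return the record:
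> 1. Find $\lambda\in[-2,2]$ with $\sum_iw_i(\lambda)\sigma(c_i)=\lambda$. Put $w_i=w_i(\lambda)$ and $c=\sum_iw_ic_i$.
> 2. Put $z_i=\Pi(c_ie^{\theta w_iMc})$ and $z=\sum_iw_iz_i$. Query $z$ and $z-c$, and record $(z,\lambda,\theta)$.
> 3. For active $i$, set $c_i\leftarrow\Pi(c_ie^{\theta w_iMz})$ and query $c_i$.

**Lemma 3.6.** *Algorithm 2 takes $O(NL/\epsilon)$ rounds. Unless interrupted, it returns a good record.*

Algorithm 3, given in Appendix B, allows steps of size $\tilde\Theta(\epsilon^{-1/3})$. It does so by predicting both $Mz$ and $\sigma(z)$ from learned models of $M$.

**Lemma 3.7.** *Algorithm 3 takes $O(NL^{4/3}\epsilon^{-2/3})$ rounds. Unless interrupted, it returns a good record.*

The pivot values grow geometrically, so the values of $N$ over all phases sum to $O(\epsilon^{-1/2})$. This gives the upper bounds in our main theorem.

**Theorem 3.8 (Main Result).** *Consider rank-1 games under payoff feedback.*

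*(a) Algorithms 1 and 2 find an $\epsilon$-NE in $O(\epsilon^{-3/2}L)$ rounds. Amortized per round, the players exchange $O(1)$ numbers and perform $O(n+m+\log(1/\epsilon))$ operations.*

*(b) Algorithms 1 and 3 find an $\epsilon$-NE deterministically in $O(\epsilon^{-7/6}L^{4/3})$ rounds.*

*(c) For every sufficiently small $\epsilon$ there is $n\le\epsilon^{-O(1)}$ such that any deterministic procedure that finds an $\epsilon$-NE of every symmetric $n\times n$ rank-1 game needs $\Omega\big(\epsilon^{-7/6}/\log^{1/3}(1/\epsilon)\big)$ rounds in the worst case.*

Parts (b) and (c) place no limit on communication or computation between rounds. In particular, Algorithm 3 solves a fixed-point problem between rounds, and we do not bound its running time.

## 4 Conclusion

The deterministic round complexity of learning an equilibrium of an unknown rank-1 game is $\tilde\Theta(\epsilon^{-7/6})$. Three questions remain open. Can this bound be attained with iterations as cheap as those of Algorithm 2? Can randomized procedures, which our lower bound does not cover, do better? What is the exponent for rank 2?

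## A Appendix

### A.1 Proof of Proposition 2.3

Scale so that $\|b\|_\infty\le1$ and $\|a\|_\infty\le2$. The feedback of $A-\lambda\mathbb 1b^\top$ is computable, because $A^\top x=(a^\top x)b-B^\top x$. The duality gap of this game is
$$G_\lambda(z)=\max_i(Ay)_i-\lambda b^\top y+\max_j(\lambda b-A^\top x)_j .$$
It is convex in $z$, is 2-Lipschitz in $\lambda$, and equals $\mathrm{Gap}(z)$ when $\lambda=a^\top x$.

Starting from $\lambda^\pm=\pm2$, maintain profiles $z^\pm$ with $G_{\lambda^\pm}(z^\pm)\le\epsilon/2$, $a^\top x^-\ge\lambda^-$ and $a^\top x^+\le\lambda^+$. Bisect until $\lambda^+-\lambda^-\le\epsilon/4$. Some convex combination $(\lambda,z)$ of the two pairs has $a^\top x=\lambda$. Then $\mathrm{Gap}(z)\le\max_\pm G_\lambda(z^\pm)\le\epsilon$. ∎

### A.2 Proof of Lemma 3.3

Since $\rho=(a^\top p_x)(b^\top p_y)>0$, we may put $\alpha=a^\top v_x/a^\top p_x$ and $\beta=b^\top v_y/b^\top p_y$. The numerator of $\sigma(v)$ equals $p_x^\top(A+B)v_y+v_x^\top(A+B)p_y$, so $\sigma(v)=(\alpha+\beta)/2$. As $Q(v)=\rho\alpha\beta$, part (a) follows.

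In (b), one of $|\alpha|,|\beta|$ exceeds $2\|v\|$. The claim follows from $Q(v_x,p_y)=\rho\alpha$ and $Q(p_x,v_y)=\rho\beta$. ∎

### A.3 Proof of Lemma 3.5

Expanding the definitions gives $\sum_i\Theta_i\,\mathrm{Gap}(\bar z_i)=\mathrm{Reg}+\sum_iC_i$, where
$$C_i=\sum_t\omega_i^{(t)}Q(z^{(t)})-\Theta_iQ(\bar z_i)=\sum_t\omega_i^{(t)}Q(z^{(t)}-\bar z_i).$$
If $\rho>0$, Lemma 3.3(a) gives $C_i\le\rho\sum_t\omega_i^{(t)}(\sigma(z^{(t)})-\sigma(\bar z_i))^2$. A weighted mean minimizes the weighted squared deviation, so $\sum_iC_i\le\mathrm{Cal}$.

If $\rho=0$ and $|Q|\le\epsilon/4$ at all recorded profiles and averages, then $\sum_iC_i\le\epsilon\Theta/2$.

In both cases $\sum_i\Theta_i\,\mathrm{Gap}(\bar z_i)\le\epsilon\Theta$, so some average has gap at most $\epsilon$. ∎

### A.4 Proof of Lemma 3.6

Before any interruption, $|\sigma(c_i)|\le2$ for all $i$. The piecewise linear function $\sum_iw_i(\lambda)\sigma(c_i)-\lambda$ is therefore nonnegative at $-2$ and nonpositive at $2$. Bisection over the grid and one interpolation find a zero. The vector $Mc$ is known by linearity, so each iteration takes $O(1)$ rounds.

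Every recorded profile satisfies $z=\sum_iw_iz_i$, and hence
$$\mathrm{Reg}=\sum_i\max_{u\in\mathcal Z}\sum_t\omega_i^{(t)}\langle Mz^{(t)},u-z_i^{(t)}\rangle. \tag{1}$$
Fix an iteration and let $K=\sum_i\mathrm{KL}(z_i\|c_i)$. Convexity and Pinsker's inequality give $\|z-c\|^2\le2K$. Apply Lemma 2.4 to each $c_i$, with $g=\theta w_iMz$ and $\hat g=\theta w_iMc$. The terms $\psi$ sum to at most $2\theta^2K$.

Since $\sigma(c)=\lambda$ and $|\sigma(z-c)|\le2\|z-c\|$, every active $i$ satisfies
$$\rho(\sigma(z)-\ell_i)^2\le2\rho h^2+8\rho\|z-c\|^2\le\epsilon/8+32K.$$
The potentials $P_u$ telescope, and $2\theta^2+32\theta<1$. Thus
$$\mathrm{Reg}+\mathrm{Cal}\le(N+1)L+\epsilon\Theta/8\le\epsilon\Theta/2,$$
because $\Theta\ge4(N+1)L/\epsilon$. ∎

### A.5 Proof of Theorem 3.8(a) and (b)

The first phase is never interrupted. By Lemma 3.5, it yields an $\epsilon$-NE or a pivot of value greater than $\epsilon/4$. Every later phase yields an $\epsilon$-NE or more than doubles $\rho$. Since $\rho\le2$, Algorithm 1 terminates, and the values of $N$ sum to $O(\epsilon^{-1/2})$. Lemmas 3.6 and 3.7 now give the round bounds.

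In Algorithm 2, each player updates only their own block of the active $c_i$, together with running sums for $\bar z_i$ and $M\bar z_i$. Every value of $\sigma$, $Q$, $\|\cdot\|$ or $\mathrm{Gap}$ that is needed combines one number from each player. Finding $\lambda$ takes $O(\log(N+1))$ operations. ∎

## B The Accelerated Phase

### B.1 The Algorithm

Set
$$r=\frac{\epsilon^{1/3}}{12L^{1/6}},\qquad\tau=\frac{\epsilon}{144r},\qquad\eta=\frac{24r^2}{\epsilon}.$$
Then $r^2\le\tau/12$, $\eta\tau=r/6$ and $\eta r\le1/72$.

Learner $i$ holds a positive profile $c_i$, an *envelope* $\mu_i\ge c_i$, and a *model* $\hat M_i$ of $M$ with entries in $[-1,1]$. Let $\nu_i=\mu_{i-1}+\mu_i+\mu_{i+1}+|p|$, omitting indices outside $\{0,\dots,N\}$.

For any $\lambda\in[-2,2]$ and $z_0,\dots,z_N\in\mathcal Z$, write $w_i=w_i(\lambda)$ and
$$c=\sum_iw_ic_i,\quad z=\sum_iw_iz_i,\quad K=\sum_i\mathrm{KL}(z_i\|c_i),\quad\hat g=\sum_iw_i\big(Mc_i+\hat M_i(z_i-c_i)\big).$$
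Let $I=\{s\in[-2,2]:|s-\sigma(c)|\le2\|z-c\|\}$, an interval that contains $\sigma(c)$. Let $\hat\sigma$ be the point of $I$ nearest to $(\langle p,\hat g\rangle+\langle z,Mp\rangle)/(2\rho)$, with $\hat\sigma=0$ if $\rho=0$. Once $p$ and the $c_i$ have been queried, none of these quantities needs a further query.

A *proposal* is a tuple $(\theta,\lambda,z_0,\dots,z_N)$ such that
$$0<\theta\le\eta,\qquad z_i=\Pi(c_ie^{\theta w_i\hat g}),\qquad\lambda=\hat\sigma,\qquad K\le r^2,\qquad(K=r^2\text{ or }\theta=\eta).$$

Proposals exist. Consider the continuous self-map of $[0,\eta]\times[-2,2]\times\mathcal Z^{N+1}$ that sends $\theta$ to the point of $[0,\eta]$ nearest to $\theta+r^2-K$, sends $\lambda$ to $\hat\sigma$, and sends $z_i$ to $\Pi(c_ie^{\theta w_i\hat g})$. It has a fixed point by Brouwer's theorem. At a fixed point $\theta\ne0$, since $\theta=0$ forces $K=0$ and is then mapped to a positive value. The other conditions follow directly. We use the lexicographically least fixed point.

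> **Algorithm 3: Accelerated phase**
>
> Set all $c_i$ and $\mu_i$ to the uniform profile and query it. Set all $\hat M_i=0$ and $R=T=0$. While $LR+\frac34r^2T<2L(N+1)$:
> 1. Take a proposal. For active $i$, query $\delta_i=\min\{z_i,2c_i\}-c_i$ and put $e_i=(M-\hat M_i)\delta_i$.
> 2. *Reject* if some active $i$ has $\|e_i\|_{\nu_i}>\tau$. In that case add $e_i(\delta_i/\nu_i)^\top/\|\delta_i\|_{1/\nu_i}^2$ to $\hat M_i$, and clip its entries to $[-1,1]$.
> 3. Otherwise *accept*. Query $z$ and $z-c$, record $(z,\lambda,\theta)$, and increment $T$. For active $i$, set $c_i\leftarrow\Pi(c_ie^{\theta w_iMz})$, run Repair$(i)$, and query $c_i$.
>
> Return the record.
>
> **Repair$(i)$.** While some coordinate has $c_{i,j}>\mu_{i,j}$:
> - halve $c_{i,j}$, apply $\Pi$ to $c_i$, and double $\mu_{i,j}$;
> - if now $\|\mu_i\|_1\ge4L+2$, reset $\mu_i$ to the uniform profile and increment $R$.

The resets of $\mu_i$ divide the history of learner $i$ into *epochs*. An epoch is *complete* if it ends with a reset.

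### B.2 Proof of Lemma 3.7

**Step 1: Repairs.** Fix $i$ and $u\in\mathcal Z$. Halving coordinate $j$ changes $P_u(c_i)$ by
$$u_j\log2+\log(1-c_{i,j}/2)\le u_j\log2-\mu_{i,j}/2,$$
and the accompanying doubling raises $\|\mu_i\|_1$ by $\mu_{i,j}<1$.

Envelope coordinates start at $1/n$ or $1/m$ and stay below 2. An epoch therefore contains finitely many halvings, and their terms $u_j\log2$ sum to at most $\log(2n)+\log(2m)=L$. In a complete epoch, $\|\mu_i\|_1$ rises by at least $4L$. So the halvings change $P_u(c_i)$ by at most $-L$ in a complete epoch, and by at most $L$ in an incomplete one. Since $P_u\ge0$, every call of Repair terminates, and it restores $c_i\le\mu_i$.

**Step 2: Proposals are local.** Let $\varphi(t)=t\log t-t+1$. For $t\ge0$,
$$\min\{|t-1|,1\}^2+(t-2)_+\le3\varphi(t).$$
For $t\le2$ this follows from the standard bound $\varphi(t)\ge3(t-1)^2/(2t+4)$. For $t\ge2$ it follows from convexity, which gives $\varphi(t)\ge(t-1)\varphi(2)$. As $\mathrm{KL}(z_i\|c_i)=\sum_jc_{i,j}\varphi(z_{i,j}/c_{i,j})$, every proposal satisfies
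$$\|\delta_i\|_{1/c_i}^2+\|(z_i-2c_i)_+\|_1\le3r^2. \tag{2}$$

**Step 3: Counting rounds.** Let $\Psi=\sum_i\sum_{j,k}\nu_{i,j}\nu_{i,k}(M-\hat M_i)_{jk}^2$, which is initially $O(N)$.

In a rejection, expanding the square shows that the squared $\nu_i$-norm of row $j$ of $M-\hat M_i$ drops by $e_{i,j}^2/\|\delta_i\|_{1/\nu_i}^2$. Clipping increases no entrywise error. By (2) and $\nu_i\ge c_i$, each rejection lowers $\Psi$ by at least $\tau^2/(3r^2)$.

Only doublings raise $\Psi$, since resets decrease envelopes entrywise. We always have $\|\nu_i\|_1\le12L+11$, and each $\mu_i$ enters at most three of the vectors $\nu_k$. So a doubling that adds mass $s$ raises $\Psi$ by $O(Ls)$, and a whole epoch raises it by $O(L^2)$.

Whenever a rejection occurs, $R<2(N+1)$, so at most $3(N+1)$ epochs have begun. The number of rejections is therefore $O(NL^2r^2/\tau^2)$. The loop condition allows $O(NL/r^2)$ acceptances. Both bounds equal $O(NL^{4/3}\epsilon^{-2/3})$, and each iteration takes $O(1)$ rounds.

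**Step 4: Accepted predictions are accurate.** Consider an accepted iteration that is not interrupted, and let
$$E=Mz-\hat g=\sum_iw_i(M-\hat M_i)(z_i-c_i).$$
Pinsker's inequality gives $\|z_i-c_i\|_1\le2r$, so $\|E\|_\infty\le4r$.

Let $\mu\ge0$ satisfy $\|\mu\|_1\le2$ and $\mu\le\nu_i$ for all active $i$. Since $z_i-c_i=\delta_i+(z_i-2c_i)_+$, the acceptance test and (2) give
$$\|E\|_\mu\le\tau+6\sqrt2\,r^2\le2\tau. \tag{3}$$
This applies to $\mu=|p|$. It also applies to $\mu=c_k$ for active $k$, because active indices are adjacent. For such $k$, (2) and (3) give
$$\|E\|_{z_k}^2\le2\|E\|_{c_k}^2+3r^2\|E\|_\infty^2\le8\tau^2+48r^4\le9\tau^2.$$
Apply Lemma 2.4 to each $c_k$, with vectors $\theta w_kMz$ and $\theta w_k\hat g$. As $4\eta r\le1$, the terms $\psi$ sum to at most $9\eta^2\tau^2=r^2/4$.

Now suppose $\rho>0$. Cauchy–Schwarz and (3) give $|\langle p,E\rangle|\le3\tau$. The queries of $z$ and $z-c$ caused no interruption, so $\sigma(z)\in I$. Projection onto $I$ does not increase the distance to $\sigma(z)$, and hence $|\lambda-\sigma(z)|\le3\tau/(2\rho)$. Both points lie in $I$, so also $|\lambda-\sigma(z)|\le4\|z-c\|\le6r$. Multiplying the two bounds,
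$$\rho(\lambda-\sigma(z))^2\le9\tau r=\epsilon/16.$$
Together with $\rho h^2\le\epsilon/16$, this gives $\rho(\sigma(z)-\ell_i)^2\le\epsilon/4$ for active $i$. Thus $\mathrm{Cal}\le\epsilon\Theta/4$, which also holds trivially when $\rho=0$.

**Step 5: The record is good.** The record is nonempty, because $R$ and $T$ change only on acceptance. Summing Lemma 2.4 and using (1) with Steps 1 and 4,
$$\mathrm{Reg}+\mathrm{Cal}-\frac{\epsilon\Theta}2\le2L(N+1)-LR+\sum_{t=1}^T\Big(\frac{r^2}4-K^{(t)}-\frac{\epsilon\theta^{(t)}}4\Big).$$
Every proposal has $K=r^2$ or $\epsilon\theta/4=6r^2$. Each summand is therefore at most $-3r^2/4$, and the right side is nonpositive when the loop ends. ∎

## C The Lower Bound

We prove Theorem 3.8(c). Symbols introduced here are local to this appendix. We first define a bilinear form on feature vectors, and then assign features to actions while the procedure runs.

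Let $H\ge2$ be an integer, and set
$$T=\lceil H^{4/3}/\log^{1/3}H\rceil,\quad\gamma=\tfrac1{48},\quad\delta=\tfrac1{450H},\quad\kappa=3H(T+1),\quad n_0=500H\kappa.$$

### C.1 The Payoff Form

A *feature vector* $\xi$ has six groups of coordinates:

- $q_l$ and $g_l$, for $1\le l\le2H$;
- $s_l$ and $e_l$, for $1\le l<2H$;
- $v_{l,k}$ and $\pi_{l,k}$, for $1\le l<2H$ and $1\le k\le T$.

Informally, $q$ is a counter and $s$ selects a level $l$. The chain $(v,\pi,e)$ passes $s_l$ on to $q_{l+1}$, and $g$ penalizes negative entries of $q$.

Write $v_{l,0}=s_l$ and $\phi=(q_1,-\gamma s_1,q_2,-\gamma s_2,\dots,q_{2H})$, and let $S(\xi)=\sum_j\phi_j$. With primes marking the coordinates of $\xi'$, define
$$V(\xi,\xi')=\sum_j\phi_j\Big(\phi'_j+2\sum_{k>j}\phi'_k\Big),$$
$$\mathcal L(\xi,\xi')=8H\sum_lg'_lq_l+\sum_{l<2H}\Big[4\gamma q'_ls_l+\sum_{k=1}^T\pi'_{l,k}(v_{l,k}-v_{l,k-1})+e'_l(q_{l+1}-v_{l,T})\Big],$$
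$$U(\xi,\xi')=V(\xi,\xi')+\mathcal L(\xi,\xi')-\mathcal L(\xi',\xi).$$
Then
$$U(\xi,\xi')+U(\xi',\xi)=2S(\xi)S(\xi'). \tag{4}$$

Call a feature vector a *deviation at $J$*, where $1\le J\le2H-2$, if its coordinates satisfy
$$q_l=\mathbf 1[l\le J+1],\quad s_l=v_{l,k}=\mathbf 1[l=J],\quad e_l=\pi_{l,k}=4\gamma\,\mathbf 1[l\in\{J,J+1\}],\quad0\le g_l\le\tfrac1{2H}.$$

**Lemma C.1.** *Suppose $\xi$ has $q_l\le1$ for all $l$, $1\le\sum_lq_l\le2H-2$, $\|s_+\|_1\le1$, and $\|s_-\|_1,\|g_-\|_1,\|e_-\|_1\le\delta$. Then some deviation $u$ has $U(u,\xi)\ge S(\xi)^2+1/50$.*

*Proof.* Write $\Sigma=\sum_lq_l=J+\theta$, with $J$ an integer and $|\theta|\le1/2$. Let $u$ be the deviation at $J$ whose $g_l$-coordinate is $1/(2H)$ if $q_l<0$, and zero otherwise. Put
$$D=\sum_{l\le J}(1-q_l),\qquad E=\|q_-\|_1,\qquad F=|\theta|+D+E.$$
Since $\sum_{l>J}q_l=\theta+D$, every subsum of these terms, including the empty one, is at most $\theta+D+E$. Hence
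$$-\theta\le D+E,\qquad q_{J+1}\le\theta+D+E,\qquad q_{J+1}+q_{J+2}\le F.$$
Also $q_J\ge1-D\ge1-F$.

Assume first that $s,g,e\ge0$. Write $s_{<J}=\sum_{l<J}s_l$, and similarly for other ranges. Substitution gives $\mathcal L(u,\xi)\ge4\gamma q_J$. Telescoping along the chains gives $\mathcal L(\xi,u)=-4E+4\gamma(s_{<J}+q_{J+1}+q_{J+2})$. Thus
$$\mathcal L(u,\xi)-\mathcal L(\xi,u)\ge4E+4\gamma(1-2F-s_{<J}). \tag{5}$$

The part of $V(u,\xi)$ that involves only $q$-coordinates is
$$V_q=\sum_{l\le J+1}\Big(q_l+2\sum_{k>l}q_k\Big)=\Sigma^2-(1-\theta)^2+\sum_{l\le J+1}(2J-2l+3)(1-q_l).$$
The last sum is at least $3D+1-q_{J+1}$. Therefore
$$V_q-\Sigma^2+4E\ge\theta-\theta^2+2D+3E\ge F/4. \tag{6}$$
For $\theta\ge0$, the last step uses $\theta-\theta^2\ge\theta/2$. For $\theta<0$, it uses $\theta-\theta^2\ge-\frac32|\theta|$ and $|\theta|\le D+E$.

The remaining part of $V$ is
$$V(u,\xi)-V_q=-2\gamma\sum_ls_l\min\{l,J+1\}-2\gamma(\theta+D)+\gamma^2(s_J+2s_{>J}).$$
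We have $S(\xi)^2\le\Sigma^2-2\gamma\Sigma\|s\|_1+\gamma^2$. Moreover, $\Sigma-\min\{l,J+1\}$ is at least $1-|\theta|$ for $l<J$, and at least $-1-|\theta|$ for all $l$. Hence
$$V(u,\xi)-V_q-S(\xi)^2+\Sigma^2\ge2\gamma(s_{<J}-s_{\ge J})-4\gamma F-\gamma^2. \tag{7}$$
Adding (5), (6) and (7),
$$U(u,\xi)-S(\xi)^2\ge(\tfrac14-12\gamma)F+4\gamma-2\gamma\|s\|_1-\gamma^2\ge2\gamma-\gamma^2>\tfrac1{25}.$$

In general, replace $s,g,e$ by their positive parts, which does not affect $u$. The coefficients of $g_l$, $e_l$ and $s_l$ in $U(u,\cdot)$ have absolute value at most $8H$, $1$ and $4\gamma H+5\gamma$, respectively. The value $S(\xi)^2$ changes by at most $4\gamma H\delta$. The total change is at most $9H\delta=1/50$. ∎

### C.2 Actions and Their Features

Both players have the action set $\Omega_q\times\Omega_s\times\Omega_g\times\Omega_e\times\Omega_v\times\Omega_\pi$. Each feature is a function of the corresponding factor. For a mixed strategy $x$, let $\xi(x)$ be its expected feature vector.

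We use the following fact repeatedly. If $\alpha<0<\beta$, then any $\kappa$ or fewer homogeneous linear equations have a solution in $[\alpha,\beta]^I$ with all but at most $\kappa$ coordinates in $\{\alpha,\beta\}$. Indeed, every vertex of the nonempty solution polytope has this property. We call it a *vertex solution*.

Features are created one at a time, in the order given in C.3. **Each new feature is required to have expectation zero under every mixed strategy played so far.** This imposes at most $2H(T+1)$ homogeneous equations. With the equations below, the total is at most $\kappa$.

**The counter.** The set $\Omega_q$ consists of $H$ special elements and a set $I_H$ of size $n_0$. The $j$-th special element has $q_l=\mathbf 1[l\le j]$. On $I_H$, we set $q_1=\dots=q_H=1$. For $l>H$, the feature $q_l$ vanishes outside $I_{l-1}$, and on $I_{l-1}$ it is a vertex solution with values in $[1-H,1]$ and sum zero. Let $I_l$ be the set where $q_l=1$.

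At most a $1/H$ fraction of $I_{l-1}$ receives the value $1-H$. So $|I_l|\ge(1-1/H)|I_{l-1}|-\kappa$, and $|I_{2H}|\ge n_0/4-H\kappa>0$. The uniform distribution on $I_j$ has expected counter $q_l=\mathbf 1[l\le j]$. Every element of $\Omega_q$ satisfies
$$1-H\le q_l\le1,\qquad\sum_lq_l\ge1,\qquad\|q\|_1\le3H.$$

**The features $s,g,e$.** Each of these three factors has one block of size $n_0$ for each index $l$. The $l$-th feature vanishes outside its block. On its block, it is a vertex solution with values in $[-\delta,1]$ and sum zero. It takes the value 1 somewhere, since otherwise its sum would be at most $\kappa-\delta(n_0-\kappa)<0$. So zero and every unit vector occur as expectations.

**The chains $v,\pi$.** Each of these two factors has one block $\{1,\dots,n_0\}\times\{+,-\}$ for each $l$. The feature $v_{l,k}$ vanishes outside block $l$, and $v_{l,k}(i,\pm)=\pm\sqrt{2T}f^v_{l,k}(i)$. Here $f^v_{l,k}\in[-1,1]^{n_0}$ is a vertex solution orthogonal to $f^v_{l,1},\dots,f^v_{l,k-1}$, multiplied by a fresh uniformly random sign. The features $\pi_{l,k}$ are built in the same way from vectors $f^\pi_{l,k}$.

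Each such vector has squared Euclidean norm at least $n_0/2$. Orthogonality then gives $\max_i|\sum_k\alpha_kf_{l,k}(i)|\ge\|\alpha\|_2/\sqrt2$ for all $\alpha\in\mathbb R^T$. Comparing support functions, the convex hull of the feature vectors in a block contains the Euclidean ball of radius $\sqrt T$ in that level's coordinates. In particular, it contains zero and the all-ones vector.

Product distributions are available and $8\gamma\le1$, so **every deviation equals $\xi(x)$ for some mixed strategy $x$**. By convexity, every $\xi(x)$ satisfies all hypotheses of Lemma C.1, except possibly $\sum_lq_l\le2H-2$.

### C.3 The Adversary

Divide the features into *stages*. Stages $1,\dots,H(T+1)$ are obtained by listing, for $l=H,\dots,2H-1$ in turn,
$$(\pi_{l,1},v_{l,1}),\ \dots,\ (\pi_{l,T},v_{l,T}),\ (e_l,q_{l+1},s_{l+1},g_{l+1}),$$
with $s_{2H}$ omitted. All other features form stage 0 and are created before play, with chains in the same internal order.

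By inspection, a monomial of $U(\xi,\xi')$ pairs a coordinate of $\xi'$ in stage $j$ only with a coordinate of $\xi$ in a stage at most $j+1$. Therefore:

$(\ast)$ If $\xi'$ vanishes on all stages $\ge t$, then $U(\xi,\xi')$ depends only on the stages $\le t$ of $\xi$.

The game is $A_{ij}=U(\xi(i),\xi(j))/(C_0H^2)$ and $B=A^\top$, for an absolute constant $C_0$ fixed below. By (4), it is a rank-1 game.

When $(x,y)$ is played in round $t$, the adversary creates stage $t$. All features of stages $\ge t$ will have expectation zero under $x$ and $y$. By $(\ast)$, the answers $Ay$ and $B^\top x=Ax$ are now determined, and the adversary returns them. They agree with the game that is eventually completed. On histories that no valid game produces, we let the procedure continue in an arbitrary fixed way.

**Lemma C.2.** *If $C_0$ is a large enough absolute constant, then for some outcome of the random signs all entries of $A$ lie in $[-1,1]$.*

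*Proof.* Consider two pure actions. We have $|V|\le2(3H+1)^2$. For a pure action, each of $s,g,e$ has at most one nonzero coordinate, and each of $v,\pi$ is supported on one level. Hence
$$|\mathcal L|\le8H^2+2H+2\sqrt{2T}+2T\max_{l,i,i'}|X_{l,i,i'}|,$$
where, with $f^v_{l,0}=0$,
$$X_{l,i,i'}=\sum_{k=1}^Tf^\pi_{l,k}(i')\big(f^v_{l,k}(i)-f^v_{l,k-1}(i)\big).$$
The vectors are created in the order $f^\pi_{l,1},f^v_{l,1},f^\pi_{l,2},\dots$. Each product in $X_{l,i,i'}$ involves two consecutive vectors in this order, and the later one carries a fresh sign. So $X_{l,i,i'}$ is a sum of at most $2T$ martingale differences bounded by 1.

Apply Azuma's inequality and a union bound over at most $2Hn_0^2$ triples. With probability at least $1/2$, all $|X_{l,i,i'}|$ are at most $2\sqrt{T\log(8Hn_0^2)}$. In that event, $|U|=O(H^2+T^{3/2}\sqrt{\log H})=O(H^2)$. ∎

### C.4 Proof of Theorem 3.8(c)

Let $H$ be the largest integer with $50C_0H^2\epsilon<1$. For small $\epsilon$ we have $H\ge2$ and $H=\Theta(\epsilon^{-1/2})$. The number of actions is $H^{O(1)}$.

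Suppose a deterministic procedure always stops after fewer than $t_0=(H-1)(T+1)$ rounds. Let it then play its output $(x,y)$ in all remaining rounds up to $H(T+1)$. Run the adversary and fix signs as in Lemma C.2. This produces a valid symmetric rank-1 game on which the procedure outputs $(x,y)$.

The features $q_{2H-1}$ and $q_{2H}$ lie in stages $\ge t_0$, so they have expectation zero under $x$ and $y$. Lemma C.1 therefore applies to both $\xi(x)$ and $\xi(y)$, and the resulting deviations are realized by mixed strategies. Using (4),
$$C_0H^2\,\mathrm{Gap}(x,y)\ge S(\xi(x))^2+S(\xi(y))^2+\tfrac2{50}-2S(\xi(x))S(\xi(y))\ge\tfrac2{50}.$$
Hence $\mathrm{Gap}(x,y)>2\epsilon$, and $(x,y)$ is not an $\epsilon$-NE. A correct procedure thus needs at least
$$t_0=\Omega\big(H^{7/3}/\log^{1/3}H\big)=\Omega\big(\epsilon^{-7/6}/\log^{1/3}(1/\epsilon)\big)$$
rounds. ∎
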